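\documentclass[technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lh}{\widehat{L}}

\begin{document}

\title{On the Generalization of Leave-One-Out\\ Metric Learning for Kernel Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to learn the metric of a kernel classifier is to minimize its leave-one-out error. The same examples then cast the votes and select the metric, and the classical stability bounds are too weak to justify the procedure. We show that its validity in high dimension depends on the shape of the kernel. For the window, triangular, Epanechnikov, biweight and tricube kernels, a sample of size polynomial in the dimension makes the leave-one-out error an upper bound on the true error, up to a small remainder, simultaneously for all Mahalanobis metrics. The same holds for neural embeddings, with a sample polynomial in the network size. There is no assumption on the distribution or on the norms of the parameters; votes within an exponentially small tolerance of a tie are counted as errors. In contrast, for some continuous nonincreasing kernels, a linear metric in polylogarithmic dimension attains vanishing leave-one-out error on data that are almost pure noise. The two cases are distinguished by the values at the origin of the polynomial pieces of the kernel. In fixed dimension we obtain universal consistency for all these kernels and for the Gaussian.
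\end{abstract}

\begin{IEEEkeywords}
Leave-one-out error, metric learning, kernel rules, generalization, anti-concentration.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:int}

The accuracy of a classifier based on local voting depends on the distance it uses, and this has motivated many methods for learning the distance from the data. Variable-kernel similarity metrics \cite{lowe}, neighbourhood components analysis \cite{nca} and its neural extensions \cite{nlnca} all optimize smooth versions of one target, the leave-one-out error of a kernel-weighted vote. For a metric chosen in advance, this error is nearly unbiased. It is much less clear what it measures after many parameters have been tuned on it. The question of minimizing it was raised, already for a single bandwidth, in \cite[Ch.~25]{dgl}.

The usual tool for studying leave-one-out estimates is algorithmic stability \cite{rw,dw,be}. The closest result for our purposes is that of Devroye and Wagner \cite{dw}, who bound the mean squared error of the estimate by $\mathcal O(n^{-1/2})$ for a class of kernel rules. This order is attained by a plain majority vote (see \cite{nuw} for a recent analysis), and it supports a union bound over only $o(\sqrt n)$ candidates. Exponential inequalities are known for nearest neighbor classifiers, with constants exponential in the dimension \cite{cmh}, and for the choice of the number of neighbors in regression \cite{azadkia}. Sample complexity bounds for metric learning \cite{vb} treat pairwise losses or hypothesis classes of bounded capacity, whereas a kernel rule stores its whole training set.

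To our knowledge, then, no distribution-free result says whether a kernel classifier generalizes when its metric is learned by leave-one-out, or whether the required sample size is polynomial in the dimension.

\subsubsection*{Contributions of the paper}
We prove a one-sided exponential inequality for the leave-one-out error of kernel rules, and extend it uniformly over linear and neural embeddings (Theorem \ref{th:main}). For piecewise polynomial kernels, the resulting sample complexity is polynomial in the dimension whenever every piece, continued to the origin, is positive there. We also show that such a condition is needed: if one piece is an even polynomial that is negative at the origin, then $\exp(d^{\Omega(1)})$ examples do not suffice (Theorem \ref{th:lower}).

The proof adapts three known techniques: Hal\'asz's anti-concentration method \cite{halasz}, with the splitting into disjoint bases used in \cite{fjz}; rank bounds for entrywise polynomials of matrices \cite{alon}; and, for the Gaussian kernel, Stone's cone argument \cite{stone}. We prove the versions that we need.

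\subsubsection*{Organization of the paper}
Section \ref{sec:prel} fixes the error measures and recalls standard facts, and Section \ref{sec:model} defines the classifiers. The results are stated in Section \ref{sec:gen}. The upper bound is proved in Section \ref{sec:proof} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:concl} lists the cases left open.

\section{Preliminaries}
\label{sec:prel}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ examples in $\mathcal X\times\{-1,1\}$, and let $(X,Y)$ be an independent copy. Given a similarity $K:\mathcal X^2\to[0,1]$, the \emph{vote} at $x$ is
\[
S(x)\triangleq\sum_{j=1}^nY_jK(x,X_j),
\]
and the classifier predicts its sign. As usual, we assume that the events under consideration are measurable.

\begin{definition}
The true error and the leave-one-out error at threshold $\xi\ge0$ are
\[
L_\xi\triangleq\PP\{YS(X)\le\xi\mid Z_1,\dots,Z_n\},\qquad
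\Lh_\xi\triangleq\frac1n\sum_{i=1}^n\mathbf 1\Big\{Y_i\sum_{j\ne i}Y_jK(X_i,X_j)\le\xi\Big\}.
\]
We write $L=L_0$. This bounds the error probability under any rule for breaking ties.
\end{definition}

Only a one-sided exponential inequality can hold between these quantities. Indeed, take $K\equiv1$, fair labels and $n$ odd. With probability of order $n^{-1/2}$ the vote is won by one example, and then $L=1/2$ while $\Lh_0=1$.

\begin{theorem}[Vapnik--Chervonenkis, Sauer, Dudley; see {\cite[Ch.~12--13]{dgl}}]
\label{th:vc}
A class of sets of VC dimension at most $V$ picks out at most $(k+1)^V$ subsets of any $k$ points. For $k$ i.i.d.\ points, the largest deviation between frequency and probability over the class exceeds $\eta$ with probability at most $8(k+1)^Ve^{-k\eta^2/32}$. If $g$ ranges over a vector space of functions of dimension $V$, the sets $\{g\le0\}$ have VC dimension at most $V$.
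\end{theorem}

We also use two facts from linear algebra. First, a square matrix is nonsingular if it is \emph{dominant}, meaning that in each row the absolute value of the diagonal entry exceeds the sum of the absolute values of the other entries. Second, the rank of an entrywise product is at most the product of the ranks.

\section{Kernel rules with a learned metric}
\label{sec:model}

Fix a profile $\varphi:[0,\infty)\to[0,1]$ and a class $\F$ of embeddings $f:\mathcal X\to\R^d$. Each $f$ defines the similarity
\[
K_f(x,x')\triangleq\varphi\big(\|f(x)-f(x')\|\big),
\]
whose errors we denote by $L_\xi(f)$ and $\Lh_\xi(f)$. The norm is Euclidean, and the bandwidth is absorbed in $f$. We consider the Gaussian profile $\varphi(u)=e^{-u^2}$ and the following family.

\begin{definition}
A profile is a \textbf{spline} if $\varphi(0)>0$, $\varphi=0$ on $(1,\infty)$, and $[0,1]$ splits into finitely many intervals of positive length, on each of which $\varphi$ equals a nonzero polynomial $q$. These polynomials are the \textbf{pieces} of $\varphi$, and the numbers $q(0)$ are its \textbf{intercepts}.
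\end{definition}

The window, triangular, Epanechnikov, biweight and tricube kernels have one piece each, namely $1$, $1-u$, $1-u^2$, $(1-u^2)^2$ and $(1-u^3)^3$. Their only intercept is $1$.

\begin{definition}
The \textbf{distance dimension} of $\F$ is the VC dimension of the sets $\{(x,x',u):\|f(x)-f(x')\|>u\}$, $f\in\F$.
\end{definition}

Replacing $>$ by $\ge$ does not increase this number, as one sees by lowering the thresholds slightly. For the class of all linear maps of $\R^d$ it is at most $d(d+1)/2+1$, by Theorem \ref{th:vc}. For networks built from arithmetic operations, comparisons and exponentials, it is polynomial in the number of parameters and operations \cite[Th.~8.14]{ab}.

\section{Generalization properties of leave-one-out metric learning}
\label{sec:gen}

We first state all the results. The two theorems are proved in the following sections.

\begin{theorem}[Uniform upper bound on the true error]
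\label{th:main}
Let $\varphi$ be the Gaussian or a spline. There exist $\alpha>0$, depending only on $\varphi$, and $C_d$, depending only on $\varphi$ and $d$, with the following property. For every distribution, $n\ge2$, $\delta\in(0,1/2]$ and $\tau\in(0,1]$, each statement below holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $\F$ is finite, then for all $f\in\F$,
\begin{equation}
L(f)\le\Lh_0(f)+C_d\,\frac{\log(n|\F|/\delta)}{n^{\alpha}}.
\label{eq:finite}
\end{equation}
\item If $\F$ has distance dimension at most $V$, where $V\ge1$, then for all $f\in\F$,
\begin{equation}
L(f)\le\Lh_\tau(f)+C_d\,\frac{V\log(n/(\tau\delta))}{n^{\alpha}}.
\label{eq:infinite}
\end{equation}
\end{enumerate}
If $\varphi$ is a spline whose intercepts are all positive, one can take $C_d=Cd$, with $C$ depending only on $\varphi$.
\end{theorem}

With positive intercepts, a remainder $\varepsilon$ is therefore reached with a sample size polynomial in $d$, $V$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\tau)$. The tolerance $\tau$ applies to the unnormalized vote and can be as small as $\exp(-n^{\alpha/2})$, so it plays the role of a numerical precision. For the window kernel it has no effect, since $\Lh_{1/2}=\Lh_0$. It is also unnecessary when the parameters have finitely many bits, by \eqref{eq:finite}.

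\begin{theorem}[Overfitting with a negative intercept]
\label{th:lower}
Suppose that a spline $\varphi$ has a piece $q(u)=\psi(u^2)$, where $\psi$ is a polynomial of degree $g$ and $\psi(0)<0$. For every large $n$ there is a distribution on $\R^d\times\{-1,1\}$, with $d\in\mathcal O(\log^gn)$, such that:
\begin{enumerate}
\item every classifier has error probability at least $(1-n^{-1/8})/2$;
\item with probability tending to one, some linear map $f$ satisfies $\Lh_\tau(f)\le2n^{-1/8}$ for all $\tau\le|\psi(0)|/2$.
\end{enumerate}
The map can be taken from a fixed family of cardinality $\exp(\mathcal O(d\log n))$.
\end{theorem}

Hence, among splines with even pieces and nonzero intercepts, bounds like \eqref{eq:finite} and \eqref{eq:infinite} hold with $C_d$ polynomial in $d$ \emph{if and only if} all intercepts are positive. As an example, consider the continuous nonincreasing profiles
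\[
\varphi_\beta(u)=1-\Big(\frac{\max\{u^2-\beta,0\}}{1-\beta}\Big)^2,\qquad 0\le u\le1,
\]
where $0<\beta<1$. The intercepts are $1$ and $1-\beta^2/(1-\beta)^2$. Over all linear maps, a sample polynomial in $d$ suffices for $\beta<1/2$, while for $\beta>1/2$ overfitting still occurs at sample size $\exp(\Omega(\sqrt d))$.

\begin{corollary}[Oracle inequality and consistency]
In the setting of \eqref{eq:infinite}, let $\hat f$ minimize $\Lh_\tau$ over $\F$. Then
\[
\E L(\hat f)\le\inf_{f\in\F}\PP\Big\{Y\sum_{j<n}Y_jK_f(X,X_j)\le\tau\Big\}+C_d\frac{V\log(n^2/\tau)}{n^\alpha}+\frac1n .
\]
If $\F$ consists of all linear maps of $\R^d$ and $\tau=1/n$, then $\E L(\hat f)$ tends to the Bayes error $L^*$ for every distribution.
\end{corollary}

\begin{proof}
The probability on the right equals $\E\Lh_\tau(f)$, so the inequality follows from \eqref{eq:infinite} with $\delta=1/n$.

Now fix $h>0$ and take $f(x)=x/h$. Put $\eta(x)=\E[Y\mid X=x]$ and $\eta_h(x)=\E[YK_f(x,X)]/\E K_f(x,X)$; the denominator is positive for almost every $x$. Where $\eta_h(x)\ne0$, the vote diverges with the sign of $\eta_h(x)$. Where $\eta_h(x)=0$, the central limit theorem gives limiting error $1/2$. Therefore
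\[
\limsup_n\E L(\hat f)\le L^*+\E|\eta_h(X)-\eta(X)|.
\]
The last term tends to zero with $h$ for every kernel that is regular in the sense of \cite{dgl}, as ours are \cite[proof of Th.~10.1]{dgl}.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Conventions and plan of the proof.}
The letters $c$ and $C$ denote positive constants depending at most on $\varphi$. Until Section \ref{sec:uniform}, the inputs lie in $\R^d$ and $K(x,x')=\varphi(\|x-x'\|)$. The main work is to prove the following inequality for a single classifier.

\begin{proposition}
\label{pr:single}
Let the data distribution be uniform on a finite list of $N$ examples, with repetitions allowed. For $\xi\ge0$, $n\ge2$ and $\delta\in(0,1/2]$,
\[
\PP\{L_\xi>\Lh_\xi+\varepsilon\}\le\delta,\qquad\varepsilon\triangleq C_d\log(n/\delta)\,n^{-\alpha},
\]
where $\alpha$ and $C_d$ are as described in Theorem \ref{th:main}.
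\end{proposition}

A small group of training points behaves like a test set unless many votes are nearly tied. Lemma \ref{le:anti} shows that simultaneous near-ties are very unlikely unless the corresponding rows of the kernel matrix are close to a matrix $M$ of low rank. In that case, the group affects the votes through a few shared parameters and through the diagonal of $M$, which leave-one-out omits. This omission can make the estimate optimistic only where the diagonal is negative. Lemma \ref{le:rank} shows that there are few such places.

\subsection{Two intermediate results.}

\begin{lemma}
\label{le:anti}
Let $u_1,\dots,u_N\in\R^r$ and $p\in(0,1)$. Assume that, for every $v\in\R^r$, more than $pN$ of these vectors satisfy $|\langle v,u_j\rangle|\ge\|v\|_\infty$. Let $U$ be the sum of $n$ independent uniform draws from the list. Then, for $b\in\R^r$ and $t\ge1$,
\[
\PP\{\|U-b\|_\infty\le t\}\le3\sqrt n\left(\frac{Ct\,r^{3/2}}{\sqrt{np}}\right)^r.
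\]
\end{lemma}

\begin{proof}
We remove disjoint bases from the list, one at a time. While at most $pN$ vectors have been removed, the remaining ones satisfy $\max_j|\langle v,u_j\rangle|\ge\|v\|_\infty$ for every $v$, and so they span $\R^r$. Choose among them a basis $B$ with the largest absolute determinant. By Cramer's rule, every remaining vector has coefficients in $[-1,1]$ in this basis. Consequently
\[
\|v\|/\sqrt r\le\|v\|_\infty\le\sum_{j\in B}|\langle v,u_j\rangle|\le\sqrt r\Big(\sum_{j\in B}\langle v,u_j\rangle^2\Big)^{1/2},
\]
and the smallest singular value of $B$ is at least $1/r$. We obtain $J>pN/r$ such bases. Put $\lambda=nJ/N>np/r$.

Let $U'$ be the sum of a Poisson number of draws, with mean $n$. That number equals $n$ with probability at least $1/(3\sqrt n)$, so it suffices to bound the probability for $U'$, without the factor $3\sqrt n$. For $\omega\sim\mathcal N(0,t^{-2}I)$ we have $\E e^{\mathrm i\langle\omega,z\rangle}=e^{-\|z\|^2/(2t^2)}$. Hence
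\begin{align*}
e^{-r/2}\,\PP\{\|U'-b\|_\infty\le t\}
&\le\E e^{-\|U'-b\|^2/(2t^2)}
\le\E_\omega\exp\Big(-\frac nN\sum_{j=1}^N(1-\cos\langle\omega,u_j\rangle)\Big)\\
&\le\frac1J\sum_B\E_\omega\exp\Big(-\lambda\sum_{j\in B}(1-\cos\langle\omega,u_j\rangle)\Big).
\end{align*}
The last step drops the unused vectors and applies the convexity of the exponential.

The final integrand is the characteristic function of $\sum_{j\in B}\zeta_ju_j$, where the $\zeta_j$ are independent and each is a difference of two independent Poisson variables of mean $\lambda/2$. Each value of $\zeta_j$ has probability at most $C/\sqrt\lambda$. The term for $B$ is therefore
\[
\E\exp\Big(-\frac{\|\sum_{j\in B}\zeta_ju_j\|^2}{2t^2}\Big)
\le\prod_{j\in B}\E\exp\Big(-\frac{\zeta_j^2}{2t^2r^2}\Big)
\le\Big(\frac{Ctr}{\sqrt\lambda}\Big)^r.\qedhere
\]
\end{proof}

\begin{lemma}
\label{le:rank}
Let $k\ge C$, $m\le k$, $x_1,\dots,x_m\in\R^d$ and $a_1,\dots,a_m\ge0$. Suppose that an $m\times m$ matrix $M$ has rank at most $R$, where $R\ge1$, and that
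\begin{equation}
|M_{ij}-K(x_i,x_j)|\le a_i\quad(i\ne j),\qquad M_{ii}<-k^3a_i.
\label{eq:negdiag}
\end{equation}
Then, for an integer $\kappa$ depending only on $\varphi$,
\[
m\le\begin{cases}
2R\,(R+d+3)^\kappa&\text{for a spline with positive intercepts},\\
C^dR\,(R+d+3)^\kappa&\text{for any spline},\\
C^dR\,(R+\log^dk)&\text{for the Gaussian}.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $a_i\ge1/(4k)$, the off-diagonal entries of row $i$ have absolute value at most $1+a_i\le5ka_i$. The principal submatrix on these indices is dominant, so there are at most $R$ of them. We discard them and assume that all $a_i<1/(4k)$.

\emph{Splines.} The expression
\[
\Psi(z,u^2)\triangleq z\prod_{q}(z-q(u))(z-q(-u)),
\]
with the product taken over the pieces, is even in $u$. It thus defines a polynomial $\Psi$ in two variables, whose total degree we call $\kappa$. By construction, $\Psi(\varphi(u),u^2)=0$ for all $u\ge0$. The matrix $\rho_{ij}=\|x_i-x_j\|^2$ has rank at most $d+2$. Expanding $\Psi$ into monomials shows that the matrix $\Psi(M_{ij},\rho_{ij})$ has rank at most $(R+d+3)^\kappa$.

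Assume that the intercepts are positive, and consider a subset of the points of diameter at most $2$. Since $\Psi$ is Lipschitz on $[-1,2]\times[0,4]$, on this subset we have
\[
|\Psi(M_{ij},\rho_{ij})|\le Ca_i\qquad(i\ne j).
\]
On the diagonal, since $M_{ii}<0$,
\[
|\Psi(M_{ii},0)|=|M_{ii}|\prod_q\big(q(0)+|M_{ii}|\big)^2>ck^3a_i.
\]
This submatrix is dominant, so the subset has at most $(R+d+3)^\kappa$ points.

Next take a maximal subset with pairwise distances greater than $1$. On it the off-diagonal kernel values vanish, so $M$ itself is dominant and the subset has at most $R$ points. The closed unit balls around them cover all the points. This gives the first bound.

For an arbitrary spline, cover each unit ball by $C^d$ sets of such small diameter that only the first piece is used within a set. That piece has intercept $\varphi(0)>0$. Repeating the argument with only this piece in $\Psi$ gives the second bound.

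\emph{Gaussian.} Put $\ell^2=2\log(4k)$. Consider the points in a ball of radius $\ell$, translated to the origin. In
\[
K(x_i,x_j)=e^{-\|x_i\|^2}e^{-\|x_j\|^2}e^{2\langle x_i,x_j\rangle},
\]
truncate the Taylor series of the last factor at degree $\lceil C\log k\rceil$. This gives a matrix $T$ of rank at most $(C\log k)^d$ that is entrywise within $1/(4k)$ of the kernel matrix. The diagonal entries of $M-T$ are below $-3/4$, and its other entries have absolute value at most $1/(2k)$. Thus $M-T$ is dominant, and the ball contains at most $R+(C\log k)^d$ points.

It remains to show that a subset of $m'$ points with pairwise distances at least $\ell$ has $m'\le C^dR$. Restrict $M$ to this subset, and let $\mu_i=\max_j|M_{ij}|>k^3a_i$. Call the entry $(i,j)$ \emph{large} if $|M_{ij}|\ge\mu_i/k$. For a large entry with $j\ne i$ we have $K(x_i,x_j)\ge\mu_i/(2k)$, whereas $K(x_i,x_{i'})\le2\mu_i$ for all $i'\ne i$. Hence
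\begin{equation}
\|x_i-x_j\|^2\le\|x_i-x_{i'}\|^2+\ell^2/2 .
\label{eq:near}
\end{equation}
Let $(i,j)$ and $(i',j)$ be two large off-diagonal entries, labeled so that $\|x_i-x_j\|\ge\|x_{i'}-x_j\|\ge\ell$. By \eqref{eq:near} and the law of cosines, the angle between $x_i-x_j$ and $x_{i'}-x_j$ has cosine at most $3/4$. A packing bound on the sphere now shows that each column has at most $\gamma\le C^d$ large entries.

Choose $j(i)$ with $|M_{i,j(i)}|=\mu_i$, and join distinct $i,i'$ whenever $(i',j(i))$ is large. This graph has at most $(\gamma-1)m'$ edges, so by Tur\'an's theorem it has an independent set of size at least $m'/(2\gamma)$. On that set the matrix $(M_{i',j(i)})$ is dominant. Therefore $m'\le2\gamma R$.
\end{proof}

\subsection{The inequality for a single classifier.}
We now prove Proposition \ref{pr:single}. Take $\alpha=1/100$ for the Gaussian and $\alpha=\min\{1/100,\,1/(13(\kappa+2))\}$ for a spline.

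We may assume $\varepsilon<1$, which implies $n^\alpha\ge C_d$. By enlarging $C_d$, we may thus assume that $n$ exceeds any given constant depending on $\varphi$ and $d$. With positive intercepts we take $C_d=Cd$. This ensures that $d\le n^\alpha$ and that $n$ exceeds any given constant depending on $\varphi$, which is all we will need in that case. Set
\[
r=\lceil20\log(n/\delta)\rceil,\quad s=\lceil20r/\varepsilon\rceil,\quad k=\lfloor n^{1/12}\rfloor,\quad t=2k^3,\quad p=\frac{\varepsilon}{120k^2}.
\]
Then $r$ and $1/\varepsilon$ are at most $s$, and $s\le n^\alpha$. Moreover, the relevant bound of Lemma \ref{le:rank}, with $R=2s$, is at most $\varepsilon k/10$.

Suppose, for a contradiction, that $\mathcal E=\{L_\xi>\Lh_\xi+\varepsilon\}$ has probability greater than $\delta$. Add independent test examples $Z_{n+1},\dots,Z_{2n}$, and let $\QQ=\PP(\,\cdot\mid\mathcal E)$. Then $\QQ\le\PP/\delta$, and $\QQ$ is invariant under separate permutations of the training and test indices. For $1\le i\le2n$ define
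\[
m_i\triangleq Y_i\sum_{j\le n,\ j\ne i}Y_jK(X_i,X_j)-\xi.
\]
Fix three disjoint index sets: a set $\Pi$ of $s$ training and $s$ test indices, a set $I$ of $k$ training indices, and a set $I'$ of $k$ test indices. By symmetry and the definition of $\mathcal E$,
\begin{equation}
\E_\QQ\,\Gamma>\varepsilon,\qquad
\Gamma\triangleq\frac1k\sum_{i\in I'}\mathbf 1\{m_i\le0\}-\frac1k\sum_{i\in I}\mathbf 1\{m_i\le0\}.
\label{eq:gap}
\end{equation}
We contradict this in four steps.

\emph{Step 1: most rows are close to a small subspace.}
Let $\mu$ be the input distribution. For an index set $T$, let $a(x;T)$ be the least $a\ge0$ for which some coefficients $(c_l)_{l\in T}$ satisfy
\begin{equation}
\mu\Big\{x':\Big|K(x,x')-\sum_{l\in T}c_lK(X_l,x')\Big|>a\Big\}\le p.
\label{eq:dist}
\end{equation}
The minimum is attained, since $\mu$ has finite support and we are comparing finitely many distances to subspaces. It does not increase when $T$ grows. If $a(x;T)>0$, then for every choice of coefficients the absolute residual is at least $a(x;T)$ on a set of mass greater than $p$; otherwise a smaller $a$ would satisfy \eqref{eq:dist}.

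Call an index $i\in T$ \emph{exposed in $T$} if
\[
|m_i|<t\,a(X_i;T\setminus\{i\}).
\]
Fix $T$ with $|T|=r$, and condition on $(Z_i)_{i\in T}$. All its indices can be exposed only if all the numbers $a(X_i;T\setminus\{i\})$ are positive. In that case, associate with each example $(x,y)$ of the list the vector
\[
\Big(\frac{y\,K(X_i,x)}{a(X_i;T\setminus\{i\})}\Big)_{i\in T}\in\R^r.
\]
These vectors satisfy the hypothesis of Lemma \ref{le:anti}: given $v\ne0$, apply the preceding observation to an index at which $|v_i|$ is largest.

If all indices of $T$ are exposed, the sum of these vectors over the training indices outside $T$ is within $t$, in the maximum norm, of a point determined by $(Z_i)_{i\in T}$. The sum has between $n/2$ and $n$ independent terms. For fixed $i\in I\cup I'$, Lemma \ref{le:anti} and a union bound over the $r$-subsets of $\Pi\cup\{i\}$ give
\[
\PP\{\text{at least $r$ indices are exposed in }\Pi\cup\{i\}\}
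\le3\sqrt n\Big(\frac{Ck^5r^{3/2}}{\sqrt{\varepsilon n}}\Big)^r
\le3\sqrt n\,n^{-r/20}\le\frac{\delta\varepsilon}{20}.
\]
Under $\QQ$, the index $i$ is exchangeable with $s$ members of $\Pi$. It follows that
\begin{equation}
\QQ\{i\text{ is exposed in }\Pi\cup\{i\}\}\le\frac r{s+1}+\frac\varepsilon{20}\le\frac\varepsilon{10}.
\label{eq:exposed}
\end{equation}
From now on we write $a_i=a(X_i;\Pi)$, and call $i\notin\Pi$ exposed if $|m_i|<ta_i$.

\emph{Step 2: the approximation holds on $I\cup I'$.}
Choose coefficients $c(x)\in\R^\Pi$ attaining $a(x;\Pi)$, as a function of $x$ and $(X_l)_{l\in\Pi}$ only. The matrix
\[
M_{ij}\triangleq\sum_{l\in\Pi}c_l(X_i)K(X_l,X_j),\qquad i,j\notin\Pi,
\]
has rank at most $2s$. Call an ordered pair of distinct indices \emph{exceptional} if $|M_{ij}-K(X_i,X_j)|>a_i$.

Under $\PP$, given the examples in $\Pi$, disjoint pairs are exceptional independently, each with probability at most $p$. There are four types of pairs, according to whether each index is a training or a test index. Take $n'=\lfloor n/4\rfloor$ disjoint pairs of one type. By Chernoff's bound, more than $2n'p$ of them are exceptional with probability at most $e^{-n'p/3}\le\delta p$. Their expected exceptional fraction under $\QQ$ is thus at most $3p$. By symmetry, each pair is exceptional with $\QQ$-probability at most $3p$.

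Hence the event $\mathcal G$ that $I\cup I'$ contains no exceptional pair satisfies
\begin{equation}
\QQ(\mathcal G)\ge1-12k^2p=1-\varepsilon/10.
\label{eq:good}
\end{equation}

\emph{Step 3: few diagonal entries are harmful.}
On $\mathcal G$, the indices $i\in I$ with $M_{ii}<-k^3a_i$ satisfy \eqref{eq:negdiag}. By Lemma \ref{le:rank}, there are at most $\varepsilon k/10$ of them.

\emph{Step 4: comparison with a class of small VC dimension.}
For $\theta\in\R^\Pi$ define
\[
G_\theta(x,y)\triangleq y\Big(\sum_{j\le n,\ j\notin I}Y_jK(x,X_j)+\langle c(x),\theta\rangle\Big)-\xi.
\]
This family is determined by the examples outside $I\cup I'$, and it lies in a vector space of dimension at most $2s+1$. Let $\Delta$ be the supremum over $\theta$ of the absolute difference between the frequencies of $\{G_\theta\le0\}$ on $I$ and on $I'$. Theorem \ref{th:vc}, applied conditionally, gives
\[
\PP\{\Delta>\varepsilon/10\}\le16(k+1)^{2s+1}e^{-k\varepsilon^2/12800}\le\delta\varepsilon/10.
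\]
In particular, $\E_\QQ\Delta\le2\varepsilon/10$.

Now take $\theta_l=\sum_{j\in I}Y_jK(X_l,X_j)$, so that $\langle c(X_i),\theta\rangle=\sum_{j\in I}Y_jM_{ij}$. On $\mathcal G$ we have
\[
|G_\theta(Z_i)-m_i|\le ka_i\quad(i\in I'),\qquad
|G_\theta(Z_i)-m_i-M_{ii}|\le ka_i\quad(i\in I).
\]
Let $i$ be an index that is not exposed. If $i\in I'$ and $m_i\le0$, then $m_i\le-ta_i$, and so $G_\theta(Z_i)\le0$. If $i\in I$, $m_i>0$ and $M_{ii}\ge-k^3a_i$, then
\[
G_\theta(Z_i)\ge m_i-(k^3+k)a_i\ge m_i\Big(1-\frac{k^3+k}{t}\Big)>0.
\]
Together with Step 3, this shows that on $\mathcal G$,
\[
\Gamma\le\Delta+\frac1k\,\#\{i\in I\cup I':i\text{ is exposed}\}+\frac\varepsilon{10}.
\]
Using \eqref{eq:exposed}, \eqref{eq:good} and $\Gamma\le1$, we obtain $\E_\QQ\Gamma\le6\varepsilon/10$. This contradicts \eqref{eq:gap} and proves Proposition \ref{pr:single}.

\subsection{Uniformity over the embeddings.}
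\label{sec:uniform}
First suppose that the distribution is uniform on a list of $N=4n^2$ examples. Inequality \eqref{eq:finite} follows by applying Proposition \ref{pr:single} to each embedded list and taking a union bound.

For \eqref{eq:infinite}, note that $\varphi$ is bounded and piecewise monotone. We can therefore choose $D\le Cn/\tau$ breakpoints, including $0$, such that $\varphi$ varies by at most $\tau/(2n)$ on each open interval that they determine. Call two embeddings equivalent if, for every pair of inputs in the list, their distances compare in the same way ($<$, $=$ or $>$) with every breakpoint. By Theorem \ref{th:vc}, there are at most $(N^2D+1)^{2V}$ equivalence classes.

If $f_0$ represents the class of $f$, their votes differ by at most $\tau/2$, so that
\[
L(f)\le L_{\tau/2}(f_0),\qquad\Lh_{\tau/2}(f_0)\le\Lh_\tau(f).
\]
Proposition \ref{pr:single} with $\xi=\tau/2$, and a union bound over the representatives, give \eqref{eq:infinite} after multiplying $C_d$ by a constant.

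Finally, consider an arbitrary distribution. Draw a list of $N=4n^2$ i.i.d.\ examples, and then draw $n$ positions in it with replacement. The positions are distinct with probability at least $7/8$. Given this event, the training sample is i.i.d.\ from the original distribution and is independent of the other $N-n$ examples.

Suppose that, for this sample, some $f$ violates the inequality under consideration by more than $2/n$. Fix such an $f$. By Chebyshev's inequality on the other examples, its error on the list is at least $L(f)-2/n$ with probability at least $1/2$. In that case the inequality also fails for the uniform distribution on the list, which has probability at most $\delta$. The supposed violation therefore has probability at most $16\delta/7$. Replacing $\delta$ by $\delta/3$ and multiplying $C_d$ by a constant completes the proof of Theorem \ref{th:main}.

\section{Construction of an overfitting metric}
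\label{sec:lower}

We now prove Theorem \ref{th:lower}. The construction places most points at mutual distances where the kernel equals $\psi(u^2)$, so that their total vote is described by a polynomial. A small fraction of auxiliary points cancels this polynomial. What remains at $X_i$ is the omitted term $-Y_i\psi(0)$, which has the sign of $Y_i$. Below, $\widetilde{\mathcal O}$ hides powers of $\log n$.

\emph{The distribution.}
Since $\varphi\ge0$ and $\psi(0)<0$, we have $g\ge1$. Choose $\rho\in(0,1)$ and $\zeta>0$ such that $\varphi(u)=\psi(u^2)$ whenever $|u^2-\rho|\le2\zeta$, and $\psi^{(j)}(\rho)\ne0$ for $1\le j\le g$. Put $\sigma^2=\rho/2$ and $w=\lceil C\log n\rceil$, and consider the cube $H=\{\pm\sigma/\sqrt w\}^w$. We view $\R^w$ as a coordinate subspace of $\R^{w+1}$.

Let $\mathcal V$ be the set of vectors in $\{0,\nu,\dots,(g-1)\nu\}^w$ with at most $g-1$ nonzero coordinates. Here $\nu>0$ is a constant so small that $\|v\|\le\min\{\sigma,\zeta\}/2$ on $\mathcal V$. Let $l=(v,e)$ range over the pairs formed by $v\in\mathcal V$ and a coordinate vector $e$ of $\R^{w+1}$. There are $J\in\mathcal O(w^g)$ such pairs. Set $d=w+1+2J$.

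With probability $1-n^{-1/8}$, the input is uniform on $H$ and its label is an independent fair sign. The remaining mass is divided equally among the last $2J$ coordinate vectors of $\R^d$. Two of them are assigned to each $l$, one with label $+1$ and one with label $-1$. The first claim of the theorem is immediate.

Let $N_l^+$ and $N_l^-$ count the occurrences of these two examples in the sample. By Hoeffding's inequality and a union bound, the following hold with probability tending to one:
\begin{enumerate}
\item any two sample points in $H$ have squared distance within $\zeta$ of $\rho$;
\item $|\sum_{j:X_j\in H}Y_jX_j^{\beta}|\le\sqrt n\log n$ for every monomial $x^\beta$ of degree at most $g$;
\item $|N_l^\pm-n^{7/8}/(2J)|\le\sqrt n\log n$ for every $l$.
\end{enumerate}
We work on this event.

\emph{A spanning family.}
For $l=(v,e)$, put $p_l=(v,\sqrt{\sigma^2-\|v\|^2})\in\R^{w+1}$. For $x\in H$ we have $\|x-p_l\|^2=\rho-2\langle x,v\rangle$. The derivative of $p\mapsto\psi(\|x-p\|^2)$ at $p_l$ in direction $e$ is
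\[
D_l(x)=2\langle p_l-x,e\rangle\,\psi'(\rho-2\langle x,v\rangle).
\]
We claim that every monomial of degree at most $g$ is a combination of $\mathcal O(1)$ of the $D_l$, with coefficients in $\mathcal O(1)$.

Taking $e$ to be the last coordinate vector yields $\psi'(\rho-2\langle x,v\rangle)$, and the other directions then yield its products with the coordinates of $x$. Next fix $\beta$ with $|\beta|\le g-1$, and restrict $v$ to the support of $\beta$. As a polynomial in $v$, the function $\psi'(\rho-2\langle x,v\rangle)$ has degree at most $g-1$, and its coefficient of $v^\beta$ is
\[
\frac{(-2)^{|\beta|}\,\psi^{(|\beta|+1)}(\rho)}{\beta!}\,x^\beta .
\]
Lagrange interpolation recovers this coefficient from the values on $\mathcal V$. It involves at most $g-1$ variables, so its constants do not depend on $w$. We obtain $x^\beta$ and its products with the coordinates of $x$, which proves the claim.

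\emph{The metric.}
Let $f$ be the linear map that fixes $\R^{w+1}$ and sends the two vectors assigned to $l=(v,e)$ to $p_l\pm t_le$, according to their labels. The numbers $t_l\in o(1)$ are chosen below. The squared distances from these images to $H$ are within $2\zeta$ of $\rho$. By Taylor's formula, their contribution to the vote at $x\in H$ is
\begin{equation}
(N_l^+-N_l^-)\,\psi(\rho-2\langle x,v\rangle)+(N_l^++N_l^-)\,t_lD_l(x)
+\mathcal O\big(|N_l^+-N_l^-|t_l^2+(N_l^++N_l^-)|t_l|^3\big).
\label{eq:dipole}
\end{equation}
The polynomial
\[
P(x)=\sum_{j:X_j\in H}Y_j\psi(\rho-2\langle x,X_j\rangle)+\sum_{l=(v,e)}(N_l^+-N_l^-)\,\psi(\rho-2\langle x,v\rangle)
\]
has degree at most $g$ and coefficients in $\widetilde{\mathcal O}(\sqrt n)$. By the claim, we can choose $t_l\in\widetilde{\mathcal O}(n^{-3/8})$ such that
\[
\sum_l(N_l^++N_l^-)\,t_lD_l=-P.
\]
The remainders in \eqref{eq:dipole} then sum to $\widetilde{\mathcal O}(n^{-1/4})$.

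Take a sample point $X_i\in H$. Each term with $j\ne i$ in the first sum of $P(X_i)$ equals $Y_jK_f(X_i,X_j)$, while the term with $j=i$ equals $Y_i\psi(0)$. Consequently
\[
Y_i\sum_{j\ne i}Y_jK_f(X_i,X_j)=-\psi(0)+\widetilde{\mathcal O}(n^{-1/4})>|\psi(0)|/2.
\]
Only the auxiliary points can contribute to $\Lh_\tau(f)$, and there are at most $2n^{7/8}$ of them. Rounding each $t_l$ to a multiple of $n^{-2}$ changes the votes on $H$ by $o(1)$, and places $f$ in a fixed family of at most $(2n^2+1)^J$ maps. This proves Theorem \ref{th:lower}.

\section{Conclusions and discussion}
\label{sec:concl}

For the standard compactly supported polynomial kernels, leave-one-out metric learning generalizes from polynomially many examples under every distribution. The same statement is false for other continuous nonincreasing kernels. The difference arises because, in high dimension, all observed distances can fall within a single piece of the profile. The estimate then depends on the continuation of that piece to the origin.

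Several questions remain open. The exponent $\alpha$ is small, and we have not optimized it. For the Gaussian kernel our bound is not polynomial in the embedding dimension; a polynomial version of Lemma \ref{le:rank} would suffice to make it so. Splines with a zero intercept, or with a negative intercept on a piece that is not even, are also undecided in high dimension, unless Theorem \ref{th:lower} applies to another piece. Finally, we do not know whether the tolerance $\tau$ can always be removed for infinite classes.

\end{document}
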